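# A prediction-correction method for convex nonlinear second-order cone programming: convergence without Slater's condition and dimension-free complexity for a fixed number of cones

Claude

*Autonomous unpublished manuscript*

**Abstract**
We minimize a continuously differentiable convex function subject to $Ax=b$ over a product of $N$ second-order cones. We give a method that accesses the data through gradients and products with $A$ and $A^\top$, and inverts no matrix of order above $2N$. Its primal iterates converge whenever a solution exists, and its primal-dual iterates converge whenever a KKT point exists.

Suppose further that $\|A\|\le1$, a KKT pair of norm at most one exists, the gradient is $L$-Lipschitz, and the nonzero singular values of all block-column submatrices of $A$ are at least $1/\kappa$. Then KKT residual $\varepsilon$ is reached with $\kappa^2+\kappa\sqrt{L/\varepsilon}$ gradients and products, up to logarithmic factors and a polynomial in $N$. This bound is independent of the dimension. For linear or strongly convex objectives the cost is polylogarithmic in $1/\varepsilon$. For fixed $N\ge2$ and unrestricted dimension, the bound is optimal among deterministic methods up to logarithmic factors whenever it is below the general rate $1/\varepsilon$.

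**Keywords:** Convex nonlinear second-order cone programming; Prediction-correction method; Constraint qualification; Multilevel preconditioning; Oracle complexity

## 1 Introduction

We study the convex nonlinear second-order cone program (CNSOCP)

$$\min f(x)\quad\text{s.t.}\quad Ax=b,\quad x\in K=K^{n_1}\times\cdots\times K^{n_N}. \tag{1}$$

The function $f:\mathbb R^n\to\mathbb R$ is convex and continuously differentiable, $A\in\mathbb R^{m\times n}$ may have any rank, and

$$K^{n_i}=\{(x_{i1},x_{i0})\in\mathbb R^{n_i-1}\times\mathbb R:\|x_{i1}\|\le x_{i0}\}.$$

We call $x_{i0}$ the axis coordinate and write $P_K$ for the projection onto $K$. After dividing $A$ and $b$ by a constant, we assume $\|A\|\le1$.

Split $A=[A_1,\dots,A_N]$ according to the cones, and let $A_{\mathcal I}$ consist of the blocks with indices in $\mathcal I$. The *block condition number* $\kappa$ is the least number $\kappa\ge1$ such that every nonzero singular value of every $A_{\mathcal I}$ is at least $1/\kappa$. It is always finite and does not depend on $b$ or $f$. If $N=1$ and $\|A\|=1$, it is the usual condition number. A *call* means one evaluation of $\nabla f$ or one product with $A$ or $A^\top$.

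In paper [1], Zhang and Liu proposed a prediction-correction inexact alternating direction method for (1). Their main theorem asserts convergence to a KKT point under Slater's condition, without a Lipschitz gradient and without a rate. Adaptive primal-dual methods for locally Lipschitz gradients were given in [2], and a primal-dual line search for merely continuous operators in [3]. Both assume a primal-dual solution. Without one, primal convergence is known for certain conic feasibility problems [4]. It can also be obtained by the classical combination of Tikhonov regularization with a rapidly growing penalty [5], which produces very ill-conditioned subproblems.

For smooth objectives, KKT residual $\varepsilon$ was reached with $O(\varepsilon^{-1}\log\varepsilon^{-1})$ calls in [6], and with $O(\varepsilon^{-1})$ calls on compact domains in [7]. Both papers obtain $O(\varepsilon^{-1/2}\log\varepsilon^{-1})$ under strong convexity. If only $\|A\|$ is restricted, the order $1/\varepsilon$ cannot be improved in high dimension [8, 9]. Accelerated augmented Lagrangian methods such as [10] have faster rates, but count a penalized subproblem as one step. Better bounds are known for affine constraints without a cone [11, 12], for a few smooth functional constraints [13], and for linear programs with bounded circuit imbalance [14]. These results do not cover (1), where there may be many equations and the curvature of the cones is unbounded near their vertices.

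We strengthen the conclusion of [1] by means of a different method.

- Theorem 1 gives convergence of the whole primal sequence for every solvable problem (1), and of the whole primal-dual sequence when a KKT point exists.
- Theorem 2 assumes a KKT point and a locally Lipschitz gradient. For fixed $N$, $\kappa$ and norm of a KKT pair, and up to logarithms, it lowers $\varepsilon^{-1}$ to $\varepsilon^{-1/2}$, uniformly in the dimension. For linear or strongly convex $f$ only logarithms of $1/\varepsilon$ remain. No error bound or strict complementarity is assumed.
- Theorem 3 gives a lower bound for deterministic methods that already holds for two cones. In particular, the square in $\kappa^2$ is necessary.

To our knowledge these complexity bounds are new for several cones. They are of interest when $n$ is large compared with $N$ and $\kappa$, since otherwise one can read $A$ and factorize it.

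Several ingredients are known. The regularization is classical [5], and the proximal path-following follows the idea of [15]. The inner iteration is Nesterov's [16], with errors treated as in [17]. Sorting interior-point weights to remove ill-conditioning goes back to [18–20], and our additive preconditioner has the form used in [21]. The lower bounds use the rotation argument of [8, 9], and Example 4.2 adapts [11, 22]. The main new step is Lemma 2. It makes the conditioning of $f$ and of the constraints add in the iteration count, while the penalty enters only through its logarithm.

## 2 A prediction-correction method for CNSOCP problems with linear constraints

We consider triples $w=(x,\lambda,\mu)$ with $x,\mu\in K$ and $\langle x,\mu\rangle=0$, and put

$$\operatorname{res}(w)=\bigl\|\bigl(\nabla f(x)-A^\top\lambda-\mu,\ Ax-b\bigr)\bigr\|.$$

If the residual vanishes, $w$ is a *KKT point* and $(x,\lambda)$ is a *KKT pair*. This is the KKT system of [1] with its auxiliary variable set equal to $x$. When KKT pairs exist, they form the product of the solution set and a closed convex set of multipliers.

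For $\alpha\in\{1/2,1/4,\dots\}$ and $0<\beta\le\alpha$, define

$$F(x)=f(x)+\frac\alpha2\|x\|^2+\frac1{2\beta}\|Ax-b\|^2,\qquad \Phi(x)=-\sum_{i=1}^N\ln\bigl(x_{i0}^2-\|x_{i1}\|^2\bigr).$$

We minimize $F$ on $K$ using the following standard properties of the barrier $\Phi$.

**Lemma 1** ([23, 24]) *Let $y\in\operatorname{int}K$, $H=\nabla^2\Phi(y)$ and $\|u\|_y=\langle u,Hu\rangle^{1/2}$.*

*(a) If $\delta=\|u\|_y<1$, then $y+u\in\operatorname{int}K$ and*
$$\Phi(y+u)\le\Phi(y)+\langle\nabla\Phi(y),u\rangle-\delta-\ln(1-\delta).$$

*(b) We have $Hy=-\nabla\Phi(y)$, $\|y\|_y^2=2N$, and $\|x\|_y\le\langle Hy,x\rangle$ for $x\in K$.*

*(c) Let $s_\pm=y_{i0}\pm\|y_{i1}\|$. If $n_i\ge2$, write $y_{i1}=\|y_{i1}\|e$ with $\|e\|=1$. The $i$th block of $H$ has eigenvalues $2/s_\pm^2$ on $(\pm e,1)$, and $2/(s_+s_-)$ on the orthogonal complement of these two vectors. If $n_i=1$, the block is $2/y_{i0}^2$.*

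Thus $H=D+U\Sigma U^\top$ explicitly. Here $D$ is a positive combination of the block projectors $P_1,\dots,P_N$ with $\|D\|\le\|H\|$, the matrix $U$ has at most $2N$ orthonormal columns, and $\Sigma$ is diagonal.

For $\tau>0$ put

$$g=\tau F+\tfrac12\|\cdot\|^2,\qquad\Psi=g+\Phi,\qquad \phi(x)=g(x)+\langle\nabla\Phi(y),x-y\rangle+\tfrac12\|x-y\|_y^2 .$$

All three functions are 1-strongly convex.

**The path-following procedure** $\mathrm{Path}(\alpha,\beta)$

*Step P0.* Let $y=y^0$, where every block of $y^0$ is $(0,\sqrt2)$. Let $\tau=1/(1+\|\nabla F(y^0)\|)$.

*Step P1.* Find $z\in\mathbb R^n$ with $\|\nabla\phi(z)\|\le1/10$, as described below. Put $\delta=\|z-y\|_y$.

*Step P2.* If $\delta\ge1/4$, replace $y$ by $y+(z-y)/(1+\delta)$ and go to Step P1.

*Step P3.* With $s=\tau^{-1/4}$, compute
$$x=P_K(z-s\nabla F(z)),\qquad\lambda=(b-Ax)/\beta,\qquad\mu=\nabla F(z)+(x-z)/s.$$
If $\|\nabla F(x)-\mu\|\le\alpha^2$, return $(x,\lambda,\mu)$. Otherwise set $y=z$, double $\tau$, and go to Step P1.

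Since $x=P_K(x-s\mu)$ and $K$ is self-dual, we have $x,\mu\in K$ and $\langle x,\mu\rangle=0$.

Step P1 is carried out by trying *guesses* $(a,h,q)$, where $a\in\{\alpha,2\alpha,4\alpha,\dots,1\}$ and $h\le q$ belong to $\{1,2,4,\dots\}$. For a given guess, put

$$\rho=1+\tau a,\qquad G=D+\frac\tau\beta A^\top A,\qquad E=\rho I+G+U\Sigma U^\top,\qquad M=\rho+\|H\|+\frac\tau\beta .$$

With $f_a=f-\frac{a-\alpha}2\|\cdot\|^2$, the function $\phi$ equals $\tau f_a(x)+\frac12\langle x,Ex\rangle$ plus an affine function.

The matrix $G$ is a positive combination of $P_1,\dots,P_N,A^\top A$. Order these $N+1$ matrices so that their coefficients satisfy $\gamma_1\ge\dots\ge\gamma_{N+1}$. Let $S_j$ be the unweighted sum of the first $j$ of them. By squaring a shifted and normalized Chebyshev polynomial, we obtain a polynomial $\psi$ of degree $O(h\ln(3M))$ with

$$\psi(0)=1,\qquad 0\le\psi\le\frac1{3M}\quad\text{on }\Bigl[\frac1{6h^2},2\Bigr].$$

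For $c\ge1$ define

$$T_c=\frac{I}{c+2\gamma_1}+\sum_{j=1}^N\Bigl(\frac1{c+2\gamma_{j+1}}-\frac1{c+2\gamma_j}\Bigr)\psi(S_j). \tag{2}$$

Let $\chi(t)=(1-\psi(t))/t$, which is a polynomial, and put

$$W=\chi\bigl(T_\rho(\rho I+G)\bigr)T_\rho,\qquad X=WU,\qquad Y=U^\top X,\qquad Z=X(Y+Y\Sigma Y)^{-1}X^\top .$$

With $T=T_{(1+q^2)\rho}$, the preconditioner is

$$\mathcal P=\tfrac14\bigl(T-TU(U^\top TU)^{-1}U^\top T+q^{-2}Z\bigr). \tag{3}$$

If one of the two small matrices to be inverted is singular, the guess is abandoned. Otherwise set $\theta=1/(7q)$ and $u_0=v_0=y$, and iterate

$$p_j=\frac{u_j+\theta v_j}{1+\theta},\qquad u_{j+1}=p_j-\mathcal P\nabla\phi(p_j),\qquad v_{j+1}=(1-\theta)v_j+\theta p_j-\frac1\theta\mathcal P\nabla\phi(p_j). \tag{4}$$

We perform $J=\lceil14q\Lambda\rceil$ steps, where $\Lambda=\ln\bigl(50q^2M(1+\|\nabla\phi(y)\|)\bigr)$. The guess *succeeds* if $\|\nabla\phi(u_J)\|\le1/10$, and then $z=u_J$. Guesses are tried in order of nondecreasing $hq$.

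The operators $T_c$, $W$, $Z$ and $\mathcal P$ are only applied to vectors. One application of $T_c$ takes $O(Nh\Lambda)$ calls, so computing $X$ and $TU$ takes $O(N^2h^2\Lambda^2)$ calls. After that, each step of (4) takes $O(Nh\Lambda)$ calls. Every guess therefore costs

$$O(N^2\Lambda^2hq)\ \text{calls}. \tag{5}$$

The remaining arithmetic is at most $O(m+n)$ times this bound.

**The prediction-correction method**

For $k=1,2,\dots$, put $\alpha_k=2^{-k}$ and $\beta_k=\alpha_k^{1+\ln k}$.

*Step 1. The prediction step.* Compute $\hat w^k=(\hat x^k,\hat\lambda^k,\hat\mu^k)=\mathrm{Path}(\alpha_k,\alpha_k)$.

*Step 2. The correction step.* Compute $\tilde w^k=(\tilde x^k,\tilde\lambda^k,\tilde\mu^k)=\mathrm{Path}(\alpha_k,\beta_k)$. Set $w^k=\hat w^k$ if

$$(1+\|\hat\lambda^k\|)\,\|\hat x^k-\tilde x^k\|\le1, \tag{6}$$

and set $w^k=\tilde w^k$ otherwise.

*Remark* The method needs neither $\kappa$ nor any smoothness or convexity constant of $f$. A product of circular cones becomes $K$ when the axis coordinates are scaled, so the results below apply to that scaled problem too.

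## 3 The convergence result

The constants in $O(\cdot)$ are absolute, except in the proof of Theorem 1.

**Lemma 2** *If $h\ge\kappa$, then $\mathcal P$ is well defined and positive definite, and $B=\mathcal P^{-1}$ satisfies*

$$E+q^2\rho I\preceq B\preceq49q^2E. \tag{7}$$

*Proof* Let $\Pi_j$ be the orthogonal projector onto the range of $S_j$. We first show that

$$\frac{\Pi_j}{3\kappa^2}\preceq S_j\preceq2\Pi_j. \tag{8}$$

If $A^\top A$ is not one of the summands of $S_j$, then $S_j=\Pi_j$. Otherwise $S_j=P+A^\top A$, where $P$ projects onto a set of blocks, and $\|S_j\|\le2$. The definition of $\kappa$, applied to the remaining blocks, gives

$$\|\Pi_jv\|^2=\operatorname{dist}(v,\ker S_j)^2\le\|Pv\|^2+\kappa^2\|A(I-P)v\|^2\le3\kappa^2\bigl(\|Pv\|^2+\|Av\|^2\bigr).$$

This proves (8).

With $\gamma_{N+2}=0$, we have $G=\sum_j(\gamma_j-\gamma_{j+1})S_j$. Hence $\bar G=2\sum_j(\gamma_j-\gamma_{j+1})\Pi_j$ satisfies

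$$G\preceq\bar G\preceq6h^2G. \tag{9}$$

Put $\Pi_0=0$. The projectors are nested and $\Pi_{N+1}=I$, so $\bar G$ acts as $2\gamma_j$ on the range of $\Pi_j-\Pi_{j-1}$. Consequently, replacing $\psi(S_j)$ by $I-\Pi_j$ in (2) gives exactly $(cI+\bar G)^{-1}$. By (8),
$$0\preceq\psi(S_j)-(I-\Pi_j)\preceq I/(3M).$$
The coefficients in the sum (2) are nonnegative and add up to at most $1/c$. Since $1/(3Mc)\le1/(c+2\gamma_1)$, we obtain

$$(cI+\bar G)^{-1}\preceq T_c\preceq2(cI+\bar G)^{-1}. \tag{10}$$

Let $E_0=\rho I+G$. By (9) and (10), the spectrum of $E_0^{1/2}T_\rho E_0^{1/2}$ lies in $[1/(6h^2),2]$. Moreover,
$$E_0^{1/2}WE_0^{1/2}=I-\psi(E_0^{1/2}T_\rho E_0^{1/2}).$$
Thus $W$ is symmetric and $(1-\frac1{3M})E_0^{-1}\preceq W\preceq E_0^{-1}$. As $\|E_0\|\le M$, it follows that $E_0\preceq W^{-1}\preceq E_0+I$. Therefore

$$\tilde E:=W^{-1}+U\Sigma U^\top\quad\text{satisfies}\quad E\preceq\tilde E\preceq2E. \tag{11}$$

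Let $V=\ker U^\top$. For a positive definite matrix $Q$, put
$$Q^{[V]}=Q^{-1}-Q^{-1}U(U^\top Q^{-1}U)^{-1}U^\top Q^{-1}.$$
Then $\langle v,Q^{[V]}v\rangle=\max_{u\in V}\{2\langle u,v\rangle-\langle u,Qu\rangle\}$. So $Q^{[V]}$ depends only on the quadratic form of $Q$ on $V$, reverses the order of such forms, and is at most $Q^{-1}$.

We have $\tilde EX=U(I+\Sigma Y)$. Hence the range of $X$ is the $\tilde E$-orthogonal complement of $V$, and $X^\top\tilde EX=Y+Y\Sigma Y$ is positive definite. This orthogonal splitting gives

$$\tilde E^{-1}=\tilde E^{[V]}+Z. \tag{12}$$

Now take $Q=T^{-1}$, so that $4\mathcal P=Q^{[V]}+q^{-2}Z$. The forms of $E$ and $E_0$ agree on $V$. By (9), (10) and $h\le q$,
$$\tfrac12(E+q^2\rho I)\preceq Q\preceq6q^2E\qquad\text{on }V.$$
The left inequality gives $Q^{[V]}\preceq2(E+q^2\rho I)^{-1}$. Since $E\succeq\rho I$, we also have
$$q^{-2}Z\preceq q^{-2}E^{-1}\preceq2(E+q^2\rho I)^{-1}.$$
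Hence $\mathcal P\preceq(E+q^2\rho I)^{-1}$. The right inequality, with (11) and (12), gives

$$4\mathcal P\succeq\frac{\tilde E^{[V]}+Z}{6q^2}\succeq\frac{E^{-1}}{12q^2}.$$

These two bounds imply (7). □

**Lemma 3** *Let $z^*$ minimize $\phi$, put $\Delta=\max\{1,\phi(y)-\phi(z^*)\}$, and let $\mathcal B$ be the closed ball with center $z^*$ and radius $30\sqrt\Delta$.*

*(a) Some guess succeeds, so Step P1 terminates.*

*(b) A guess succeeds if $f_a$ is convex, $\nabla f$ is $L$-Lipschitz on $\mathcal B$, $h\ge\kappa$ and $q^2\ge4L/a$.*

*Proof* Consider a guess with $h\ge\kappa$ and $f_a$ convex. Suppose that, for some $\omega\ge0$ with $7\omega^2\le q$,

$$\tau\|\nabla f_a(x)-\nabla f_a(x')\|\le\omega+\tfrac12q^2\rho\|x-x'\|\qquad(x,x'\in\mathcal B). \tag{13}$$

By (7), $\phi$ is $\theta^2$-strongly convex in the norm $\|u\|_B=\langle u,Bu\rangle^{1/2}$. Put
$$\Omega_j=\phi(u_j)-\phi(z^*)+\frac{\theta^2}2\|v_j-z^*\|_B^2,$$
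so that $\Omega_0\le2(\phi(y)-\phi(z^*))\le\|\nabla\phi(y)\|^2$. We prove by induction that

$$\Omega_j\le(1-\theta)^j\Omega_0+7\omega^2/q. \tag{14}$$

Assume (14) for $j$. Then $\Omega_j\le3\Delta$, so $u_j$, $v_j$ and $p_j$ are within $B$-distance $7q\sqrt{6\Delta}$ of $z^*$. As $B\succeq q^2\rho I$, their Euclidean distances to $z^*$ are at most $18\sqrt\Delta$. We have

$$u_{j+1}-z^*=(I-\mathcal PE)(p_j-z^*)-\tau\mathcal P\bigl(\nabla f_a(p_j)-\nabla f_a(z^*)\bigr).$$

The map $I-\mathcal PE$ is nonexpansive in the $B$-norm, so the first term has Euclidean norm at most $18\sqrt\Delta$. By (13), the second has norm at most $1+9\sqrt\Delta$. Thus $u_{j+1}\in\mathcal B$.

Write $d=\mathcal P\nabla\phi(p_j)$. Integrate (13) from $p_j$ to $u_{j+1}$, and use (7) and $\omega\|d\|\le\omega^2/q^2+q^2\rho\|d\|^2/4$. This yields

$$\phi(u_{j+1})\le\phi(p_j)-\tfrac12\|d\|_B^2+\omega^2/q^2. \tag{15}$$

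From (4) and the identity $\theta(v_j-p_j)=p_j-u_j$,

$$\begin{aligned}\frac{\theta^2}2\|v_{j+1}-z^*\|_B^2\le{}&\frac{\theta^2(1-\theta)}2\|v_j-z^*\|_B^2+\frac{\theta^3}2\|p_j-z^*\|_B^2+\frac12\|d\|_B^2\\&+\bigl\langle\nabla\phi(p_j),(1-\theta)(u_j-p_j)+\theta(z^*-p_j)\bigr\rangle .\end{aligned}$$

By strong convexity, the inner product is at most
$$(1-\theta)\phi(u_j)+\theta\phi(z^*)-\phi(p_j)-\frac{\theta^3}2\|p_j-z^*\|_B^2.$$
Adding (15) gives $\Omega_{j+1}\le(1-\theta)\Omega_j+\omega^2/q^2$, which completes the induction. By the choice of $J$,

$$\tfrac12\|u_J-z^*\|^2\le(50q^2M)^{-2}+7\omega^2/q. \tag{16}$$

For (a), take $a=\alpha$, a fixed $h\ge\kappa$, and $\omega=2\tau\max_{\mathcal B}\|\nabla f\|$. Then (16) holds for all large $q$. Hence $u_J\to z^*$ and $\nabla\phi(u_J)\to0$ as $q\to\infty$.

For (b), convexity of $f_a$ implies $a-\alpha\le L$. So $\nabla f_a$ is $2L$-Lipschitz on $\mathcal B$, and (13) holds with $\omega=0$. Then $\nabla\phi$ is $2q^2M$-Lipschitz on $\mathcal B$, and (16) gives $\|\nabla\phi(u_J)\|\le2\sqrt2/50<1/10$. □

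**Lemma 4** *Let $\bar x$ minimize $F$ on $K$, and let $\nu\ge N+\|\bar x\|^2$. The procedure $\mathrm{Path}(\alpha,\beta)$ terminates. It executes Step P1 $O(\nu)$ times for each value of $\tau$, and at each execution*

$$\|y\|=O(\sqrt\nu),\qquad\Psi(y)-\min\Psi=O(\nu),\qquad\phi(y)-\min\phi=O(\nu^2). \tag{17}$$

*In Step P3,*

$$(1+2\tau\alpha)\|z-\bar x\|^2\le6\nu. \tag{18}$$

*Proof* By Lemma 1(a), $y$ stays in $\operatorname{int}K$, and $z\in\operatorname{int}K$ in Step P3. Put $r=\nabla\phi(z)$. Strong convexity of $g$ gives
$$g(z)-g(y)+\langle\nabla\Phi(y),z-y\rangle\le-\delta^2+\tfrac12\|r\|^2.$$
By convexity of $g$ and Lemma 1(a), each move in Step P2 therefore lowers $\Psi$ by at least

$$\delta-\ln(1+\delta)-\tfrac1{200}\ge\tfrac1{50}. \tag{19}$$

In Step P3 put $\zeta=H(2y-z)$, so that $\tau\nabla F(z)+z=\zeta+r$. Lemma 1(b) and $\delta<1/4$ give

$$\langle\zeta,z\rangle=2N-\delta^2,\qquad\langle\zeta,u\rangle\ge\tfrac34\langle Hy,u\rangle\ge0\quad(u\in K). \tag{20}$$

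Since $\langle\nabla F(z),z-\bar x\rangle\ge\alpha\|z-\bar x\|^2$, we get
$$\tau\alpha\|z-\bar x\|^2+\langle z-r,z-\bar x\rangle\le2N.$$
The last inner product is at least $\frac12\|z-\bar x\|^2-\frac12\|\bar x-r\|^2$, and (18) follows.

Let $g'$ and $\Psi'$ correspond to $2\tau$. Then $\nabla g'(z)=2\zeta+2r-z$. Lemma 1 gives $\Phi(z)\le\Phi(y)+2N$. Hence, for $u\in\operatorname{int}K$,

$$g'(u)-g'(z)\ge2\langle\zeta,u-z\rangle-\tfrac12\|2r-z\|^2,\qquad\Phi(u)-\Phi(z)\ge-\langle Hy,u\rangle.$$

Adding these and using (18) and (20), we obtain
$$\Psi'(z)-\min\Psi'\le4N+\tfrac12\|2r-z\|^2=O(\nu).$$
At the start, $\|y^0\|^2=2N$ and $\nabla\Phi(y^0)=-y^0$, so $\|\nabla\Psi(y^0)\|\le1$. Thus the first $y$ for every $\tau$ satisfies the first two bounds in (17). By (19) and strong convexity, the later ones do too, and there are $O(\nu)$ of them.

For the third bound, let $z^*$ minimize $\phi$, and put $\Delta_0=\phi(y)-\phi(z^*)$ and $\delta_0=\|z^*-y\|_y$. Then $\delta_0\le\sqrt{2\Delta_0}$. For $t=1/(2+2\delta_0)$, Lemma 1(a) gives
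$$\Psi(y+t(z^*-y))-\Psi(y)\le-t(\Delta_0+\delta_0^2/2)+t^2\delta_0^2\le-t\Delta_0.$$
So $\Delta_0\le O(\nu)(1+\sqrt{\Delta_0})$, and therefore $\Delta_0=O(\nu^2)$.

Finally, $\bar x=P_K(\bar x-s\nabla F(\bar x))$. In Step P3 this implies

$$\begin{aligned}\|x-z\|&\le2\|z-\bar x\|+s\|\nabla F(z)-\nabla F(\bar x)\|,\\ \|\nabla F(x)-\mu\|&\le\|\nabla F(x)-\nabla F(z)\|+\|x-z\|/s.\end{aligned} \tag{21}$$

If $\tau\to\infty$, then $\|z-\bar x\|/s\to0$ by (18). Continuity of $\nabla F$ then forces $\nabla F(x)-\mu\to0$, so the procedure stops. □

We can now prove the two main results.

**Theorem 1** *For every convex continuously differentiable $f$, the sequence $w^k=(x^k,\lambda^k,\mu^k)$ is well defined.*

*(i) If (1) has a solution, then $x^k$ converges to the solution of least norm.*

*(ii) If a KKT point exists, then $w^k$ converges to the KKT point whose pair $(x^*,\lambda^*)$ has least norm. If a solution exists but a KKT point does not, then $\|\lambda^k\|\to\infty$.*

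*(iii) If (1) is feasible and has no solution, then $\|x^k\|\to\infty$.*

*Proof* Lemmas 3 and 4 show that the method is well defined. Every output of $\mathrm{Path}(\alpha,\beta)$ satisfies, for some vector $c$ with $\|c\|\le\alpha$,

$$\nabla f(x)-A^\top\lambda-\mu=\alpha(c-x),\qquad Ax-b=-\beta\lambda. \tag{22}$$

In particular, every cluster point of $(\hat x^k,\hat\lambda^k)$ or $(\tilde x^k,\tilde\lambda^k)$ is a KKT pair. Also, $\tilde x^k$ is the exact minimizer on $K$ of
$$F_k(u)=f(u)+\frac{\alpha_k}2\|u-c_k\|^2+\frac1{2\beta_k}\|Au-b\|^2,\qquad\|c_k\|\le\alpha_k.$$
If (1) is feasible, comparison with each feasible point shows that every cluster point of $\tilde x^k$ is a solution. Since $\|x^k-\tilde x^k\|\le1$, this proves (iii).

Now let $x^*$ be the solution of least norm. Put $u^k=\tilde x^k$ if $\|\tilde x^k-x^*\|\le1$. Otherwise let $u^k$ be the point of the segment $[x^*,\tilde x^k]$ at distance one from $x^*$. Convexity gives $F_k(u^k)\le F_k(x^*)$, so $\|Au^k-b\|^2=O(\beta_k)$.

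We use the Łojasiewicz inequality [25, Corollary 2.6.7]: if $\varphi_1,\varphi_2$ are continuous semialgebraic functions on a compact semialgebraic set and $\varphi_1$ vanishes wherever $\varphi_2$ does, then $|\varphi_1|\le C|\varphi_2|^\eta$ for some $C,\eta>0$. Apply it on $\{u\in K:\|u-x^*\|\le1\}$, with $\varphi_1$ the distance to the feasible set and $\varphi_2=\|Au-b\|$. Since $f$ is locally Lipschitz, we get $f(u^k)\ge f(x^*)-O(\beta_k^{\eta/2})$. Therefore

$$\|u^k-c_k\|^2\le\|x^*-c_k\|^2+O\bigl(\beta_k^{\eta/2}/\alpha_k\bigr).$$

The last term tends to zero for every $\eta>0$. Every cluster point of $u^k$ is thus feasible, has value at most $f(x^*)$, and has norm at most $\|x^*\|$. Hence $u^k\to x^*$, and so $\tilde x^k\to x^*$.

Suppose there is no KKT point. Along the indices satisfying (6), $\hat x^k$ is bounded. If there are infinitely many such indices, then $\|\hat\lambda^k\|\to\infty$ along them, and (6) gives $\hat x^k-\tilde x^k\to0$. Thus $x^k\to x^*$. A bounded subsequence of $\lambda^k$ would produce a KKT pair, so $\|\lambda^k\|\to\infty$.

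Suppose instead that KKT pairs exist. Let $(x^*,\lambda^*)$ be the one of least norm, and call this norm $R$. We have $\langle\mu-\mu^*,x-x^*\rangle\le0$ for the corresponding $\mu^*$. With (22) and the monotonicity of $\nabla f$, this gives
$$\langle x-c,x-x^*\rangle+\frac\beta\alpha\langle\lambda,\lambda-\lambda^*\rangle\le0.$$
By the Cauchy–Schwarz inequality and $\beta\le\alpha$,

$$\bigl\|\bigl(x-c,\sqrt{\beta/\alpha}\,\lambda\bigr)\bigr\|\le R+\|c\|. \tag{23}$$

Hence $\|(\hat x^k,\hat\lambda^k)\|\le R+2\alpha_k$. All cluster points are KKT pairs of norm at most $R$, so $(\hat x^k,\hat\lambda^k)\to(x^*,\lambda^*)$. By (22), $\hat\mu^k\to\mu^*$. Since also $\tilde x^k\to x^*$, test (6) holds for all large $k$. This proves (i) and (ii). □

For a solvable problem, Slater's condition implies that a KKT point exists. Part (ii) therefore covers the setting of [1].

**Theorem 2** *There is an absolute constant $C$ with the following property. Suppose that a KKT pair exists, let $R$ be the least norm of one, and put $\nu=N+R^2$. Assume that $\nabla f$ is $L$-Lipschitz on $\{\|x\|\le C\nu\}$ and that $f-\frac\sigma2\|\cdot\|^2$ is convex, where $0\le\sigma\le1$. Then*

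$$\operatorname{res}(w^k)\le2^{-k}(R+1),\qquad|f(x^k)-f(x^*)|\le2^{-k}(R+1)^2.$$

*The iterates $w^1,\dots,w^k$ are computed with at most*

$$C\nu^5\ell^6\Bigl(\kappa^2+\kappa\sqrt{\frac L{\sigma+2^{-k}}}\Bigr) \tag{24}$$

*calls, where $\ell=k\ln(k+2)+\ln(\nu+\kappa+L+\|\nabla f(0)\|)$.*

*Proof* The residual bound follows from (22) and (23). Convexity, (22) and the KKT conditions give

$$\langle\lambda^*,Ax-b\rangle\le f(x)-f(x^*)\le\alpha\langle c-x,x-x^*\rangle\le\frac\alpha4\|x^*-c\|^2,$$

which proves the bound on the objective.

Consider one of the $2k$ runs of the path-following procedure. Inequality (23) with $c=0$ gives $\|\bar x\|\le R$, so Lemma 4 applies with our $\nu$. By (17), all the balls $\mathcal B$ of Lemma 3 lie in $\{\|x\|\le C\nu\}$ when $C$ is large enough. On this set $\nabla F$ has Lipschitz constant $L_F=L+1+1/\beta$, and $\ln L_F=O(\ell)$.

If $\tau\ge L_F^4$, then (18) and (21) give $\|x-z\|\le3\|z-\bar x\|$ and
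$$\|\nabla F(x)-\mu\|=O\bigl(\sqrt{\nu/\alpha}\;\tau^{-1/4}\bigr).$$
So the run ends with $\tau=O(L_F^4+\nu^2\alpha^{-10})$. Since $\|b\|\le R$, the initial value satisfies $\ln(1/\tau)=O(\ell)$. There are thus $O(\ell)$ values of $\tau$, and $O(\nu\ell)$ executions of Step P1.

Next we bound $\|H\|$. Throughout the run, $\|\nabla g\|\le\Gamma$ on $\{\|x\|\le C\nu\}$, for some $\Gamma\ge1$ with $\ln\Gamma=O(\ell)$. Let $s_{\min}=\min_i(y_{i0}-\|y_{i1}\|)$. Replacing $y$ by $y+y^0/\Gamma$ raises $g$ by at most $\sqrt{2N}$ and lowers $\Phi$ by at least $\ln(1/(\Gamma s_{\min}))$. By (17), $\ln(1/s_{\min})\le O(\nu+\ell)$. Now $\|H\|=2/s_{\min}^2$ and $\|\nabla\phi(y)\|\le\Gamma+\|H\|\|y\|$. Hence $\Lambda=O(\nu+\ell+\ln q)$.

Choose $a$ with $a\le\alpha+\sigma\le2a$, so that $f_a$ is convex. By Lemma 3(b), a guess with
$$hq=O\Bigl(\kappa^2+\kappa\sqrt{L/(\sigma+\alpha)}\Bigr)$$
succeeds. Up to this guess, $\ln q=O(\ell)$, and each value of $hq$ belongs to $O(\ell^2)$ guesses. The values of $hq$ are powers of two. By (5), one execution of Step P1 therefore takes $O(\nu^4\ell^4)$ times the last bound. Multiplying by $O(\nu\ell)$ executions and $2k$ runs gives (24). □

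*Remark* If a bound $\bar R\ge R$ is known, replace $f$ by $f(\bar R\,\cdot)/\bar R^2$ and $b$ by $b/\bar R$. This divides KKT points and residuals by $\bar R$ and leaves $L$, $\sigma$ and $\kappa$ unchanged. For $R\le1$ and $0<\varepsilon<1$, the choice $k=\lceil\log_2(2/\varepsilon)\rceil$ gives residual at most $\varepsilon$ within

$$O\Bigl(N^5\ell^6\bigl(\kappa^2+\kappa\sqrt{L/(\sigma+\varepsilon)}\bigr)\Bigr)\ \text{calls}. \tag{25}$$

This is polylogarithmic in $1/\varepsilon$ if $L=0$ or $\sigma>0$.

## 4 Worst-case examples

In this section a deterministic method knows $K$ and $b$ and may do unlimited computation. A call at $(x,\lambda)$ may even return $f(x)$, $\nabla f(x)$, $Ax$ and $A^\top\lambda$ together.

An instance is *layered* if its rows and non-axis coordinates can be given levels $1,2,\dots$ with two properties:

- The vector $b$ vanishes above level 1.
- If $(x,\lambda)$ vanishes above level $j\ge1$, then $\nabla f(x)$, $Ax$ and $A^\top\lambda$ vanish above level $j+1$.

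A *rotated copy* is obtained by adding zero rows and idle non-axis coordinates, which occur in neither $f$ nor $A$, and then applying orthogonal maps to the rows and to the non-axis part of each cone. This preserves $\|A\|$, $\kappa$, $L$, $R$ and strict feasibility. The added rows and coordinates have no level.

**Lemma 5** *Given a layered instance, a deterministic method and an integer $J\ge1$, there is a rotated copy with the following property. Any triple returned after fewer than $J$ calls vanishes above level $J$ when written in the unrotated coordinates.*

*Proof* Add enough dimensions, and fix the images of the basis vectors of level 1. This fixes $b$. When the $j$th query arrives, choose the images of the basis vectors of level $j+1$ orthonormal, orthogonal to the earlier images, and orthogonal to the corresponding blocks of all queries so far. In unrotated coordinates the $j$th query then vanishes above level $j$, whatever later choices are made by this rule. Its answer therefore involves only images already fixed. Treat the output as one more query, and choose all remaining images in the same way. □

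In both examples the axis coordinate of the first cone occurs in neither $f$ nor $A$. If $\operatorname{res}(w)\le\varepsilon$, the corresponding entry of $\mu$ is at most $\varepsilon$. Since $\mu\in K$, the non-axis variables $\xi$ of that cone satisfy

$$\|(\nabla f(x)-A^\top\lambda)_\xi\|\le2\varepsilon. \tag{26}$$

**Example 4.1** Let $h\ge2$ be an integer, and define $\mathcal D\xi=(\xi_1,\xi_2-\xi_1,\dots,\xi_{h^2}-\xi_{h^2-1})$. With $\xi,r',r''\in\mathbb R^{h^2}$, consider

$$\min\ \frac th\quad\text{s.t.}\quad\frac\xi h-r'=0,\quad\mathcal D\xi-\frac{r''}h=\frac{e_1}h,\quad\|\xi\|\le s,\quad\|(r',r'')\|\le t.$$

The problem is strictly feasible. Its matrix has norm at most 3, and the nonzero singular values of its three block-column submatrices are at least $1/h$.

The choice $\xi=\mathbf 1/h$, $r''=0$ shows that there is a solution with $t\le1/h$ and $\|\xi\|\le s=1$. The multipliers $\lambda',\lambda''$ of the two groups of equations satisfy $\|(\lambda',\lambda''/h)\|\le1/h$ by dual feasibility. Hence $R\le3$. The instance is layered if every entry and row with index $j$ has level $j$.

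We claim that a triple vanishing above level $J=\lfloor h^2/4\rfloor$ cannot have residual at most $\varepsilon=1/(20h^2)$. Suppose it does, and let $\mu',\mu'',\mu_t$ be the parts of $\mu$ belonging to $r',r'',t$. Any vector $v$ vanishing beyond index $J$ satisfies
$$\|v\|^2\le J^2\sum_{j\le J}(v_{j+1}-v_j)^2.$$
Apply this to $\xi$ using the equations, and to $\lambda''$ using (26). We get
$$\|\xi\|\le J(\|r''\|/h+\varepsilon),\qquad\|\lambda''\|\le J(\|\lambda'\|/h+2\varepsilon).$$
The vectors $r'-\xi/h$, $\mu'-\lambda'$ and $\mu''-\lambda''/h$ have norm at most $\varepsilon$. Therefore

$$\|r'\|\le\tfrac14\|r''\|+2h\varepsilon,\qquad\|\mu''\|\le\tfrac14\|\mu'\|+2h\varepsilon. \tag{27}$$

Summing the first $J+1$ equations of the second group gives $\|r''\|\ge1/h-h\varepsilon$. With (27), this implies $\|r'\|\le\|r''\|/2$.

Also $\mu_t\ge1/h-\varepsilon>0$. Two nonzero complementary vectors of a second-order cone lie on its boundary and have oppositely directed non-axis parts. Hence $\|\mu'\|\le\|\mu''\|/2$, and (27) gives $\|\mu''\|\le1/(8h)$. The idle part of $\mu$ has norm at most $\varepsilon$, so
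$$\mu_t\le\|\mu'\|+\|\mu''\|+\varepsilon\le\frac3{16h}+\varepsilon.$$
This contradicts $\mu_t\ge1/h-\varepsilon$ and proves the claim.

**Example 4.2** Let $L>0$, let $h\ge1$ and $p\ge2$ be integers, and put $\eta=(hp)^{-1/2}$. The variables are $s$ and $\xi_{j,i}$ for $1\le j\le p$, $1\le i\le3h$. With the constants $\xi_{0,i}=\eta$, consider

$$\min\ \frac L4\sum_{j=1}^p\sum_{i=1}^h(\xi_{j,i}-\xi_{j-1,2h+i})^2\quad\text{s.t.}\quad\xi_{j,i+1}-\xi_{j,i}=0\ \ (i<3h),\quad\|\xi\|\le s.$$

The problem is strictly feasible and its gradient is $L$-Lipschitz. The nonzero singular values of the matrix lie between $2\sin(\pi/(6h))\ge1/(2h)$ and 2. The point $\xi=\eta\mathbf1$, $s=\sqrt3$, $\lambda=0$ is a KKT pair, so $R\le3$. The instance is layered if $\xi_{j,i}$ and row $(j,i)$ have level
$$(j-1)h+\min\{\max\{i-h,1\},h\}.$$

Suppose a triple vanishes above level $(p-1)h$ and has residual at most $\varepsilon$. Let $a_j$ and $a_j'$ be the means of the first and last $h$ entries of $\xi_{j,\cdot}$, so that $a_0'=\eta$ and $a_p'=0$. Put $d_j=a_j-a_{j-1}'$ and $d_{p+1}=0$.

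The sum over $i$ of the entries $(j,i)$ of $\nabla f-A^\top\lambda$ is $\frac{Lh}2(d_j-d_{j+1})$. By (26) and the Cauchy–Schwarz inequality, $|d_j|\le7\varepsilon\sqrt{p/h}/L$. The equations give $\sum_j|a_j'-a_j|\le\sqrt{3hp}\,\varepsilon$. Since $\eta\le\sum_j|d_j|+\sum_j|a_j'-a_j|$, we conclude that

$$1\le\varepsilon\bigl(7p^2/L+2hp\bigr). \tag{28}$$

**Theorem 3** *There is an absolute constant $c>0$ with the following property. Let $\kappa_0\ge1/c$, $L\ge0$ and $0<\varepsilon\le c$. For every deterministic method there is a strictly feasible problem (1) with two cones, $\|A\|\le1$, $\kappa\le\kappa_0$, $R\le1$ and an $L$-Lipschitz gradient, on which the method needs at least*

$$c\min\Bigl\{\frac1\varepsilon,\ \kappa_0^2+\kappa_0\sqrt{\frac L\varepsilon}\Bigr\}$$

*calls to return a triple with residual at most $\varepsilon$.*

*Proof* In either example, divide $A$ and $b$ by 4, and then rescale as in the remark after Theorem 2 with $\bar R=12$. This gives $\|A\|\le1$, $R\le1$ and $\kappa\le8h$. A residual $\varepsilon$ for the scaled problem gives a residual at most $48\varepsilon$ for the original one. In Example 4.2, add a second cone that occurs in neither $f$ nor $A$.

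In Example 4.1, take $h=\lfloor\min\{\kappa_0/8,(960\varepsilon)^{-1/2}\}\rfloor$. By Lemma 5, the method needs $\Omega(\min\{1/\varepsilon,\kappa_0^2\})$ calls.

In Example 4.2, take $h=\lfloor\kappa_0/8\rfloor$ and $p=\lfloor\frac1{200}\min\{\sqrt{L/\varepsilon},1/(h\varepsilon)\}\rfloor$. If $p\ge2$, then (28) fails with $48\varepsilon$ in place of $\varepsilon$. By Lemma 5, the method needs
$$(p-1)h=\Omega\bigl(\min\{1/\varepsilon,\kappa_0\sqrt{L/\varepsilon}\}\bigr)$$
calls. If $p<2$, this minimum is $O(\min\{1/\varepsilon,\kappa_0\})$ and is already covered by the first example. The larger of the two lower bounds gives the assertion. □

Further idle cones can be added. So for every fixed $N\ge2$, bound (25) with $\sigma=0$ is optimal up to logarithmic factors whenever $\kappa^2+\kappa\sqrt{L/\varepsilon}\le1/\varepsilon$.

## 5 Conclusion

We have given a method whose primal iterates converge on every solvable problem (1), and whose primal-dual iterates converge whenever a KKT point exists. With a KKT point and a locally Lipschitz gradient, its number of calls is bounded independently of the dimension. For a fixed number of cones, at least two, and normalized data, the bound in the convex case is nearly optimal among deterministic methods wherever it improves on $1/\varepsilon$.

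We claim no bound on the number of calls when the gradient is merely continuous or when multipliers do not exist. The analysis assumes exact arithmetic, and the method has not been tested numerically. The powers of $\nu$ and $\ell$ in (24) have not been optimized, and we do not know the best dependence on the number of cones.
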